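\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[numbers,sort]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{statement}{Statement}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\hogwild}{\textsc{Hogwild!}}

\title{Counting Missed Writes: A Short Analysis of \hogwild-Style Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) is often run on many threads without locks.
De~Sa, Zhang, Olukotun, and R\'e showed that a martingale proof of convergence
for a sequential algorithm carries over to this setting, with an explicit loss
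that depends on the expected delay. Their proof designs and verifies a second
supermartingale, built from the whole history of the iterates. We prove the
same theorem, with the same constant, without any such construction: we charge
each write for the later steps that fail to see it, and obtain a linear
inequality for the expected running time. The same count also gives (1) a bound
on the mean time to success, and (2) a rate that depends on the number of
threads instead of the delays.
\end{abstract}

\section{Introduction}
Training a statistical model usually means minimizing the mean
$\E[\tilde f(x)]$ of a random loss over $x \in \R^n$. Stochastic gradient
descent (SGD) does this by drawing independent samples $\tilde f_t$ and, for a
step size $\alpha$, setting
\[
  x_{t+1} = x_t - \alpha \nabla \tilde f_t(x_t).
\]
In \hogwild~\cite{hogwild}, several threads apply such updates to one shared
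vector at once, so a gradient may be evaluated at an out-of-date point.

The main theorem of De~Sa et al.~\cite{taming} bounds the harm this does, for
convex and non-convex problems alike. Its input is a supermartingale $W$ that
certifies convergence of the sequential algorithm. Its proof adds to $W$ a
linear term and a weighted series of past step lengths, freezes the result upon
success, and checks that this new process is a supermartingale under delays.
The construction was later adapted to adversarial
schedulers~\cite[Theorem~6.5]{shared} and to sparsified
gradients~\cite[Theorem~1]{sparsified}, and we know of no earlier proof of the
theorem that avoids it. More elementary arguments exist for the mean squared
error on strongly convex problems, such as \cite[Appendix~D]{taming} and the
perturbed iterate analysis of Mania et al.~\cite{mania}, but they do not cover
a general $W$.

Here we work with $W$ alone. In the notation defined below, an average write
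has size at most $\xi$ and is missed by at most $\tau$ later steps, and each
miss costs at most $HR$ per unit of size. So the number $N$ of steps taken
before success or timeout satisfies
\begin{equation}
  \label{eqnKey}
  \E[N] \le \E[W_0] + H R \xi \tau \, \E[N].
\end{equation}
This inequality, and the count behind it, give three results.
\begin{enumerate}
  \item Solving for $\E[N]$ and applying Markov's inequality proves
    \cite[Theorem~1]{taming} in full: $W$ may depend on the entire history, and
    the delays may be unbounded, correlated, and different in each coordinate.
  \item Letting the timeout grow bounds the expected time to success.
  \item Counting misses by thread replaces $\tau$ with the number of other
    threads.
\end{enumerate}

The ingredients are familiar. The estimates for a single step, which we
reprove, are those of \cite{taming}. Summing drifts up to a stopping time is
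the argument behind Wald's identity~\cite{wald} and the additive drift
theorem~\cite{heyao,drift}, and (\ref{eqnKey}) has the form of the classical
equation for the mean busy period of a queue. Regrouping delay errors by the
update that caused them is standard over a fixed number of iterations; see
\cite[Lemma~3.5]{sequences}, and the count relating delay to concurrency
in~\cite{koloskova}. Our contribution is to observe that doing this regrouping
up to the random time $N$ makes the second supermartingale unnecessary. We
start with the model and the proof.

\section{Main Result}
The setting is that of \cite{taming}. A sequential algorithm starts from a
possibly random $x_0 \in \R^n$ and iterates $x_{t+1} = x_t - \tilde G_t(x_t)$,
where the $\tilde G_t$ are independent copies of a random map $\tilde G$. It
aims to reach a \emph{success region} $S$. For any run, sequential or not, and
a positive integer $T$, put
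\[
  \sigma = \inf\{ t \ge 0 : x_t \in S \},
  \qquad
  N = \min(\sigma, T),
  \qquad
  F_T = \{ \sigma > T \}.
\]
Thus $F_T$ is the event of failure at time $T$. Throughout, $\|\cdot\|$ is the
Euclidean norm, all sets and maps are measurable, and sums over time start
at~$0$.

\begin{definition}[\cite{taming}]
  Non-negative functions $W_t$ form a \emph{rate supermartingale} with horizon
  $B$ if, for every $t \le B$ and all points $y_0, \ldots, y_t$,
  \begin{align}
    \E\big[ W_{t+1}(y_t - \tilde G(y_t), y_t, \ldots, y_0) \big]
      &\le W_t(y_t, \ldots, y_0),
    \label{eqnSuper} \\
    W_t(y_t, \ldots, y_0)
      &\ge t \quad \text{whenever } y_0, \ldots, y_{t-1} \notin S.
    \label{eqnTime}
  \end{align}
\end{definition}

Written without arguments, $W_t$ means $W_t(x_t, \ldots, x_0)$. No iterate
before time $N$ lies in $S$, so (\ref{eqnTime}) gives $W_N \ge N$ whenever
$T \le B$. Apart from Markov's inequality, our only tool is the following rule
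for sums that stop at $N$.

\begin{statement}
  \label{stmtSum}
  Let the iterates be adapted to a filtration $\F_t$. If $Y_t$ and $Z_t$ are
  integrable and $\E[Y_t \mid \F_t] \le Z_t$ for all $t < T$, then
  $\E\big[\sum_{t<N} Y_t\big] \le \E\big[\sum_{t<N} Z_t\big]$.
\end{statement}
\begin{proof}
  The event $\{t < N\}$ belongs to $\F_t$. Multiply the hypothesis by its
  indicator, take expectations, and sum over $t < T$.
\end{proof}

For the sequential algorithm, taking $Y_t = W_{t+1} - W_t$ and $Z_t = 0$ gives
$T \, \Prob(F_T) \le \E[N] \le \E[W_N] \le \E[W_0]$. The asynchronous proof
will be the same computation with a nonzero $Z_t$.

\subsection{Modeling Asynchronous Execution}
\label{ssModel}
Number the writes to shared memory $0, 1, 2, \ldots$ in the order in which they
take effect, and let $x_t$ be the stored vector just before write $t$, with
$x_t = x_0$ for $t < 0$. Step $t$ computes its update from a view $\tilde v_t$
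whose $i$th coordinate is $\tilde\tau_{i,t} \ge 0$ writes old:
\begin{equation}
  \label{eqnUpdate}
  x_{t+1} = x_t - \tilde G_t(\tilde v_t),
  \qquad
  (\tilde v_t)_i = (x_{t - \tilde\tau_{i,t}})_i.
\end{equation}
Let $\F_t$ record everything before step $t$, including $x_0, \ldots, x_t$. The
hardware model of \cite{taming} consists of the following conditions.
\begin{itemize}
  \item \emph{Single-entry writes.} The increment $\Delta_t = x_{t+1} - x_t$ is
    supported on one coordinate, which we call $i_t$.
  \item \emph{Dominated delays.} There is a random variable $\tilde\tau \ge 0$,
    with finite mean $\tau$, such that for all $i$, $t$, and $k$,
    \begin{equation}
      \label{eqnDelay}
      \Prob(\tilde\tau_{i,t} \ge k \mid \F_t) \le \Prob(\tilde\tau \ge k).
    \end{equation}
  \item \emph{Fresh samples.} Given $\F_t$ and $\tilde v_t$, the map
    $\tilde G_t$ is distributed as $\tilde G$.
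\end{itemize}
That the sample is independent of the view is left implicit in \cite{taming},
whose proof uses it to apply (\ref{eqnR}) and (\ref{eqnXi}) below at the random
point $\tilde v_t$; Mania et al.~\cite{mania} discuss assumptions of this kind.
Appendix~\ref{ssIndependence} shows that the theorem would be false without it.

Say that step $t$ \emph{misses} write $s < t$ if
$\tilde\tau_{i_s,t} \ge t - s$. Reading (\ref{eqnUpdate}) one coordinate at a
time shows that the view lacks exactly the missed writes:
\begin{equation}
  \label{eqnMissed}
  x_t - \tilde v_t = \sum_{s<t} \mathbf{1}\{ t \text{ misses } s \} \, \Delta_s.
\end{equation}

\subsection{Convergence Rate for the Asynchronous Algorithm}
The theorem involves three regularity constants.

\begin{definition}[\cite{taming}]
  A rate supermartingale $W$ for $\tilde G$ is \emph{$(H, R, \xi)$-bounded} if,
  for every $t$ and all points $u, v, y_0, \ldots, y_{t-1}$,
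  \begin{align}
    | W_t(u, y_{t-1}, \ldots, y_0) - W_t(v, y_{t-1}, \ldots, y_0) |
      &\le H \|u - v\|, \label{eqnH} \\
    \E\big[ \| \tilde G(u) - \tilde G(v) \| \big]
      &\le R \|u - v\|_1, \label{eqnR} \\
    \E\big[ \| \tilde G(u) \| \big]
      &\le \xi. \label{eqnXi}
  \end{align}
\end{definition}

\begin{theorem}
  \label{thmMain}
  In the model of Section~\ref{ssModel}, let $W$ be an $(H, R, \xi)$-bounded
  rate supermartingale with horizon $B$, and suppose that $H R \xi \tau < 1$.
  Then for every $T \le B$,
  \[
    \Prob(F_T)
    \le \frac{\E[N]}{T}
    \le \frac{\E[W_0(x_0)]}{(1 - H R \xi \tau) \, T}.
  \]
\end{theorem}

The inequality between the outer terms is Theorem~1 of \cite{taming}. The proof
is short enough to give here in full.

\begin{proof}
  We may assume $\E[W_0] < \infty$. Let $t < T$. Comparing step $t$ with the
  step that a current view would have produced, (\ref{eqnH}) gives
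  \[
    W_{t+1}
    \le W_{t+1}(x_t - \tilde G_t(x_t), x_t, \ldots, x_0)
      + H \| \tilde G_t(x_t) - \tilde G_t(\tilde v_t) \|.
  \]
  Averaging over the fresh sample $\tilde G_t$, we get from (\ref{eqnSuper}),
  (\ref{eqnR}), and (\ref{eqnXi}) that
  \begin{equation}
    \label{eqnStep}
    \E[W_{t+1} \mid \F_t]
      \le W_t + H R \, \E\big[ \|x_t - \tilde v_t\|_1 \mid \F_t \big],
    \qquad
    \E\big[ \|\Delta_t\| \mid \F_t \big] \le \xi.
  \end{equation}
  For $s < t$, both $i_s$ and $\Delta_s$ are determined by $\F_t$, and
  $\|\Delta_s\|_1 = \|\Delta_s\|$ because the write has a single entry. By
  (\ref{eqnDelay}), step $t$ misses it with conditional probability at most
  $\Prob(\tilde\tau \ge t - s)$. So (\ref{eqnMissed}) yields
  \begin{equation}
    \label{eqnDrift}
    \E[W_{t+1} \mid \F_t]
    \le W_t + H R \sum_{s<t} \|\Delta_s\| \, \Prob(\tilde\tau \ge t - s).
  \end{equation}
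  In particular $W_0, \ldots, W_T$ are integrable, by induction. Now sum up to
  time $N$, grouping the terms by write:
  \begin{align*}
    \E[N] - \E[W_0]
    &\le \E\Big[ \sum_{t<N} (W_{t+1} - W_t) \Big]
      && \text{since } N \le W_N, \\
    &\le H R \, \E\Big[ \sum_{s<N} \|\Delta_s\|
         \sum_{t :\, s<t<N} \Prob(\tilde\tau \ge t - s) \Big]
      && \text{by (\ref{eqnDrift}) and Statement~\ref{stmtSum},} \\
    &\le H R \tau \, \E\Big[ \sum_{s<N} \|\Delta_s\| \Big]
      && \text{since } \textstyle\sum_{k \ge 1} \Prob(\tilde\tau \ge k) \le \tau, \\
    &\le H R \tau \xi \, \E[N]
      && \text{by (\ref{eqnStep}) and Statement~\ref{stmtSum}.}
  \end{align*}
  Since $\E[N] \le T$ is finite, this rearranges to
  $\E[N] \le \E[W_0] / (1 - H R \xi \tau)$. Finally, $N = T$ on $F_T$, so
  $T \, \Prob(F_T) \le \E[N]$.
\end{proof}

For comparison, the proof in \cite{taming} rests on the process
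\[
  V_t = W_t - H R \xi \tau t
    + H R \sum_{k=1}^{\infty} \|\Delta_{t-k}\|
      \sum_{m=k}^{\infty} \Prob(\tilde\tau \ge m),
\]
frozen upon success. One must find these weights, carry the double series
through a step to verify the supermartingale property, and then bound $V_T$
from below separately on failure and on success. The series stores the charges
that past writes have yet to incur, so that the accounts balance after every
step. The theorem needs them to balance only once, at time $N$, and so all of
that work reduces to one exchange of finite sums. It matters that the charges
also stop at $N$: summing them up to $T$ would give only
$\Prob(F_T) \le \E[W_0]/T + H R \xi \tau$, which does not tend to zero.

\section{Applications}
Theorem~\ref{thmMain} can stand in for the original in the convex,
low-precision, and non-convex applications of \cite{taming}. We record two
further consequences, proved in Appendix~\ref{ssApplications}.

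\subsection{Infinite Horizon, Random Delays}
Because the proof bounds $\E[N]$ uniformly in $T$, it controls the time to
success itself.

\begin{corollary}
  \label{corMean}
  Under the hypotheses of Theorem~\ref{thmMain}, if $B = \infty$ and
  $\E[W_0] < \infty$, then
  \[
    \E[\sigma] \le \frac{\E[W_0]}{1 - H R \xi \tau},
    \qquad \text{and} \qquad
    \Prob(F_T) = o(1/T) \quad \text{as } T \to \infty.
  \]
\end{corollary}

This is not stated in \cite{taming}, although it could also be extracted from
$V_t$.

\subsection{Bounded Thread Count, Long Delays}
The delay distribution entered the proof only through the number of steps that
miss a given write. That number can sometimes be bounded directly. Suppose that
there are $m + 1$ threads, and that each reads shared memory anew after its own
previous write takes effect. Take $\tilde\tau_{i,t}$ to be the number of writes
between the read of coordinate $i$ and write $t$. A write can then be missed
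only by iterations already under way on the other $m$ threads, however slow
they are.

\begin{corollary}
  \label{corThreads}
  Keep single-entry writes and fresh samples, but replace (\ref{eqnDelay}) with
  the condition that, almost surely, each write is missed by at most $m$ steps.
  Then Theorem~\ref{thmMain} holds with $m$ in place of $\tau$.
\end{corollary}

Rates governed by the number of workers are known for SGD on convex and on
smooth objectives~\cite{koloskova,mishchenko}. Corollary~\ref{corThreads} is
their counterpart for rate supermartingales.

\section{Conclusion}
The asynchronous convergence theorem of De~Sa et al.\ follows from telescoping
the sequential supermartingale up to the time of success and charging each
error to the write that caused it. The argument also explains the constant:
each step creates, on average, at most $H R \xi \tau$ steps of extra work, so
the bound on the total work grows by the factor $1/(1 - H R \xi \tau)$.

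{\small
\begin{thebibliography}{99}

\bibitem{shared}
D.~Alistarh, C.~De~Sa, and N.~Konstantinov.
The convergence of stochastic gradient descent in asynchronous shared memory.
In \emph{PODC}, 2018. arXiv:1803.08841.

\bibitem{sparsified}
D.~Alistarh, T.~Hoefler, M.~Johansson, S.~Khirirat, N.~Konstantinov, and
C.~Renggli.
The convergence of sparsified gradient methods.
In \emph{NeurIPS}, 2018. arXiv:1809.10505.

\bibitem{taming}
C.~De~Sa, C.~Zhang, K.~Olukotun, and C.~R\'e.
Taming the wild: A unified analysis of \hogwild-style algorithms.
In \emph{NIPS}, 2015. arXiv:1506.06438.

\bibitem{sequences}
H.~R. Feyzmahdavian and M.~Johansson.
Asynchronous iterations in optimization: New sequence results and sharper
algorithmic guarantees.
\emph{Journal of Machine Learning Research}, 24, 2023. arXiv:2109.04522.

\bibitem{heyao}
J.~He and X.~Yao.
Drift analysis and average time complexity of evolutionary algorithms.
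\emph{Artificial Intelligence}, 127(1):57--85, 2001.

\bibitem{koloskova}
A.~Koloskova, S.~U. Stich, and M.~Jaggi.
Sharper convergence guarantees for asynchronous SGD for distributed and
federated learning.
In \emph{NeurIPS}, 2022. arXiv:2206.08307.

\bibitem{drift}
T.~K\"otzing and M.~S. Krejca.
First-hitting times under additive drift.
In \emph{PPSN}, 2018. arXiv:1805.09415.

\bibitem{mania}
H.~Mania, X.~Pan, D.~Papailiopoulos, B.~Recht, K.~Ramchandran, and
M.~I. Jordan.
Perturbed iterate analysis for asynchronous stochastic optimization.
\emph{SIAM Journal on Optimization}, 27(4), 2017. arXiv:1507.06970.

\bibitem{mishchenko}
K.~Mishchenko, F.~Bach, M.~Even, and B.~Woodworth.
Asynchronous SGD beats minibatch SGD under arbitrary delays.
In \emph{NeurIPS}, 2022. arXiv:2206.07638.

\bibitem{hogwild}
F.~Niu, B.~Recht, C.~R\'e, and S.~J. Wright.
\hogwild: A lock-free approach to parallelizing stochastic gradient descent.
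In \emph{NIPS}, 2011. arXiv:1106.5730.

\bibitem{wald}
A.~Wald.
On cumulative sums of random variables.
\emph{Annals of Mathematical Statistics}, 15(3):283--296, 1944.

\end{thebibliography}
}

\appendix

\section{Proofs for Applications}
\label{ssApplications}

\begin{proof}[Proof of Corollary~\ref{corMean}]
  As $T \to \infty$, $N$ increases to $\sigma$, so the first claim follows from
  Theorem~\ref{thmMain} by monotone convergence. Then
  $T \, \Prob(F_T) \le \E[\sigma \mathbf{1}\{\sigma > T\}] \to 0$ by dominated
  convergence.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{corThreads}]
  Assume again that $\E[W_0] < \infty$. The bounds (\ref{eqnStep}) did not use
  (\ref{eqnDelay}), so they still hold. Together with
  $\|x_t - \tilde v_t\|_1 \le \sum_{s<t} \|\Delta_s\|$, they show that every
  term below is integrable. By (\ref{eqnMissed}),
  $\sum_{t<N} \|x_t - \tilde v_t\|_1 \le m \sum_{s<N} \|\Delta_s\|$ almost
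  surely. Apply Statement~\ref{stmtSum} first with
  $Y_t = W_{t+1} - W_t - H R \|x_t - \tilde v_t\|_1$ and $Z_t = 0$, and then
  with $Y_t = \|\Delta_t\|$ and $Z_t = \xi$. Since $N \le W_N$, we obtain
  \[
    \E[N] - \E[W_0]
    \le H R \, \E\Big[ \sum_{t<N} \|x_t - \tilde v_t\|_1 \Big]
    \le H R m \, \E\Big[ \sum_{s<N} \|\Delta_s\| \Big]
    \le H R m \xi \, \E[N],
  \]
  and we conclude as in Theorem~\ref{thmMain}.
\end{proof}

\section{Necessity of Fresh Samples}
\label{ssIndependence}
This section plays no part in the proofs above. It shows that the failure bound
does not hold if the delay at step $t$ may depend on $\tilde G_t$, even when
$\tilde G_t$ is independent of $\F_t$.

Take $n = 1$, $x_0 = 3/2$, and $S = (-1/2, 1/2)$. Let
$\tilde G_t(x) = b_t \max(-1, \min(1, x))$, where the $b_t$ are independent
Bernoulli variables with mean $1/100$. Then (\ref{eqnR}) and (\ref{eqnXi}) hold
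with $R = \xi = 1/100$. Put $W_t(y_t, \ldots, y_0) = 200 |y_j| + j$, where $j$
is the first index with $y_j \in S$, or $j = t$ if there is none. This
satisfies (\ref{eqnTime}), and (\ref{eqnH}) with $H = 200$. It also satisfies
(\ref{eqnSuper}), because it is constant after a visit to $S$ and
$\E[\,|y - \tilde G(y)|\,] \le |y| - 1/200$ for $y \notin S$.

Let $T = 1000$, and let the delay be $\tilde\tau_{1,t} = t \, b_t$ for $t < T$
and zero afterwards. Then (\ref{eqnDelay}) holds for a variable $\tilde\tau$
that equals $1000$ with probability $1/100$ and is zero otherwise. Hence
$\tau = 10$, $H R \xi \tau = 1/5$, and $W_0 = 300$, and the bound would read
$\Prob(F_T) \le 3/8$. But every step $t < T$ with $b_t = 1$ reads $x_0$ and
subtracts exactly $1$, and the other steps change nothing. So
$x_0, \ldots, x_T$ all lie in $1/2 + \mathbb{Z}$, which is disjoint from $S$,
and $\Prob(F_T) = 1$.

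\end{document}
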